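\documentclass[a4paper,12pt]{article}
\usepackage{latexsym,amsmath,amssymb,enumerate,theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theorembodyfont{\rmfamily}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\medskip\noindent\textit{Proof.}\ }{\par\medskip}
\numberwithin{equation}{section}
\newcommand{\qedd}{\hfill$\Box$}
\newcommand{\qedc}{\hfill$\diamondsuit$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Waist of radial log-concave measures\\ on Euclidean spaces}
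\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the waist, in Almgren's sense of sweepouts by mod~$2$ cycles of dimension $1\le m<n$, of every radial log-concave probability density on $\R^n$: it is the weighted volume of an $m$-dimensional linear subspace.
The same sharp lower bound holds for the fibers of a smooth map to $\R^{n-m}$, provided that their volume does not concentrate on the critical set.
For $m\ge 2$, linear subspaces realize the waist of $\exp(-|x|^p)$ if and only if $p\ge1$.
A radial map reduces the problem to $\exp(-|x|)$, and we reach this density by differentiating the waist along a family of weights whose stationary varifolds of low index are flat.
\footnote[0]{{\bf keywords:} Waist inequality, radial measure, log-concavity, Morse index.}
\end{abstract}

\section{Introduction}
The waist of a measure on $\R^n$ is a min-max counterpart of the isoperimetric profile which makes sense in every codimension. It tells how large the largest member of a family of surfaces sweeping out $\R^n$ has to be.
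We fix integers $1\le m<n$ and put $k:=n-m$.
Identify $\Sp:=\R^n\cup\{\infty\}$ with the unit sphere by the stereographic projection, and let $\cZ$ be the space of $m$-dimensional flat cycles mod~$2$ of finite mass in $\Sp$, with the flat topology.
Each $Z\in\cZ$ is a rectifiable set counted with multiplicity one~\cite{Fl}.
A {\it sweepout} is a map $\Phi:[0,1]^k\to\cZ$ which is continuous both in the flat and in the varifold topology, vanishes on the boundary of the cube, and represents a nonzero element of $\pi_k(\cZ,0)$.
The basic example is the family of parallel planes $\R^m\times\{y\}$, where $y\in\R^k\cong(0,1)^k$.

For a nonnegative Borel function $f$ on $(0,\infty)$, set
\[
M_m^f:=\int_{\R^m}f(|x|)\,dx,\qquad
\cA_f(Z):=\int_{Z\cap\R^n}f(|x|)\,d\cH^m(x),
\]
where $\cH^m$ is the Hausdorff measure, and define the {\it waist} by
\[
W[f]:=\inf\Bigl\{\sup_y\cA_f(\Phi(y))\Bigm|\Phi\text{ is a sweepout}\Bigr\}.
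\]
Let $\mu_n^f$ be the radial probability measure with density $f(|x|)/M_n^f$. Its $m$-dimensional waist is then $W[f]/M_n^f$.
If $f$ is non-increasing, then the parallel planes show that $W[f]\le M_m^f$.

Gromov~\cite[Question~3.1]{G2} asked for which radial densities the linear subspaces are extremal in the waist inequality.
They are extremal for $h(r):=(1+r^2)^{-m}$, which represents the round sphere (Almgren~\cite{Al2}), for the Gaussian density (Gromov~\cite{G2}), and for balls in spaces of constant curvature (Akopyan--Karasev~\cite{AK1,AK2}, following an idea of Gromov).
Gromov's theorem concerns the measure of all neighborhoods of a fiber. In this strong form the inequality fails for every compactly supported radial density if $k\ge2$ (\cite[Theorem~3.2]{AK3}), so we consider the question for the weighted volume, as in~\cite{AK2}.
See Klartag~\cite{Kl} for the cube and for estimates on general convex bodies.

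The known way to treat other radial densities is to compare them with the sphere by a radial map.
This is the criterion of~\cite[Theorem~3.1]{AK2} for the waist. It is also how Takatsu~\cite{Ta} obtained isoperimetric inequalities of Gaussian type for $\mu_n^f$ from a generalized Poincar\'e limit.
For $f(r)=\exp(-r^p/p)$, both comparisons work exactly when $p\ge2$ (see Remark~\ref{limit}).
For general radial log-concave measures, Huet~\cite{Hu} proved isoperimetric inequalities with unspecified universal constants.

Our purpose is to prove the sharp waist inequality for the whole log-concave class.
To state it also for the fibers of a smooth map $F:\R^n\to\R^k$, we write $JF:=\det(dF\,dF^{\top})^{1/2}$ and consider the following condition.
\begin{itemize}
\item[(R)] For every compact set $K\subset\R^n$,
$\displaystyle\lim_{\varepsilon\downarrow0}\sup_{y\in\R^k}\cH^m\bigl(F^{-1}(y)\cap K\cap\{JF<\varepsilon\}\bigr)=0$.
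\end{itemize}
It is satisfied by submersions, by Morse functions, and by real analytic maps whose critical set is $\cH^m$-negligible in each fiber (Proposition~\ref{crit}).

\begin{theorem}\label{main}
Let $1\le m<n$ and let $f$ be a log-concave function on $(0,\infty)$ with $0<M_m^f<\infty$.
Then $W[f]\ge M_m^f$. In particular, if the measure $\mu_n^f$ is log-concave, that is, if $f$ is also non-increasing, then
\[
W[f]=M_m^f .
\]
Moreover, every smooth map $F:\R^n\to\R^{n-m}$ satisfying {\rm(R)} obeys
\begin{equation}\label{fiber}
\sup_{y}\int_{F^{-1}(y)}f(|x|)\,d\cH^m(x)\ge\int_{\R^m}f(|x|)\,dx .
\end{equation}
\end{theorem}

We do not discuss the Minkowski content of the fibers of merely continuous maps.
Even for $k=1$, the theorem does not follow by selecting a bisecting fiber, since half-spaces need not be isoperimetric among sets of measure $1/2$ (Remark~\ref{iso}).
On the other side of the exponential law the conclusion is false.

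\begin{theorem}\label{sharp}
Let $2\le m<n$ and $f=e^{-V}$ with $M_m^f<\infty$, where $V:[0,\infty)\to\R$ is continuous, concave, $C^1$ on $(0,\infty)$ and not affine.
Then $W[f]<M_m^f$, and \eqref{fiber} fails for some smooth submersion $F$.
\end{theorem}

Thus, for $m\ge2$, linear subspaces realize the waist of $\exp(-r^p/p)$ if and only if $p\ge1$.

The proof of Theorem~\ref{main} uses the radial maps of~\cite{Ta,AK2}, with the exponential law $\ell(r):=e^{-r}$ as a new model in place of the sphere.
Every log-concave $f$ can be compared with $\ell$, and the main task is to compute $W[\ell]$.
For this we use the weights
\[
f_t(r):=\exp\bigl(-t\sqrt{1+r^2}\bigr),\qquad t>0,
\]
which can be compared with the sphere for $t\ge m$ and converge, after rescaling, to $\ell$ as $t\downarrow0$.
We show that a varifold which is stationary for $\cA_{f_t}$ and has index at most $k$ is a multiple of a linear subspace.
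We deduce that $W[f_t]/M_m^{f_t}$ is non-increasing in $t$, which carries Almgren's theorem from $t=m$ down to $t=0$.
This step needs no regularity or integrality of the varifolds.

Section~2 contains the reduction to the exponential law, and Section~3 the classification of stationary varifolds of low index.
Theorem~\ref{main} is proved in Section~4.
In Section~5 we give criteria for (R), prove Theorem~\ref{sharp} and discuss examples.

\section{Reduction to the exponential law}
We take the following two facts from min-max theory.
For the first see~\cite{Al1} and, for coefficients mod~$2$, \cite{Pi,GL}. For the second see~\cite{Al2} and the accounts in~\cite{G1,Gu}.

\begin{proposition}{\rm(Almgren)}\label{alm}
$(1)$ The group $\pi_k(\cZ,0)$ is isomorphic to $\mathbb{Z}_2$, and it is generated by the family of parallel planes.\\
$(2)$ Every sweepout contains a cycle whose spherical volume is at least that of the unit $m$-sphere.
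\end{proposition}

The spherical volume is $2^m\cA_h$, so (2) says that $W[h]\ge M_m^h$.
Note that $\cA_h$ is bounded on each sweepout, by the continuity in the varifold topology.

\begin{lemma}\label{push}
Let $S:\Sp\to\Sp$ be an orientation-preserving Lipschitz homeomorphism which is a $C^1$ diffeomorphism off a finite set.
If $\Phi$ is a sweepout, then so is $S_\sharp\Phi$.
\end{lemma}
\begin{proof}
The map $S$ has degree one, hence it is Lipschitz homotopic to the identity. By the homotopy formula, $S_\sharp\Phi$ is flat continuous and homotopic to $\Phi$.
By the area formula, the integral of a continuous function against the varifold of $S_\sharp\Phi(y)$ equals the integral against the varifold of $\Phi(y)$ of a bounded function, which is continuous except over finitely many points of $\Sp$.
These points carry no mass as $m\ge1$, and the continuity in the varifold topology follows.
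\qedd
\end{proof}

Let $f,g$ be positive continuous functions on $[0,\infty)$ with $M_m^f,M_m^g<\infty$.
We define a $C^1$ diffeomorphism $\sigma$ of $(0,\infty)$ and a map $\Sigma$ by
\begin{equation}\label{sigma}
\frac1{M_m^g}\int_0^{\sigma(r)}g(s)s^{m-1}ds=\frac1{M_m^f}\int_0^rf(s)s^{m-1}ds,
\qquad \Sigma(x):=\frac{\sigma(|x|)}{|x|}x,
\end{equation}
and let $\Sigma$ fix $0$ and $\infty$.
Although $\Sigma$ acts on $\R^n$, the masses are matched in dimension $m$.
The next lemma is a version of~\cite[Theorem~3.1]{AK2}, combined with the crossing argument used for the star ordering in reliability theory~\cite{BP}.

\begin{lemma}\label{comp}
We have $W[f]/M_m^f\ge W[g]/M_m^g$ under the following conditions.
\begin{enumerate}[{\rm(a)}]
\item For every $\lambda>0$, the superlevel sets of $r\mapsto f(r)/g(\lambda r)$ are intervals.
\item The function $\sigma'(r)(1+r^2)/(1+\sigma(r)^2)$ stays bounded as $r\to\infty$.
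\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\sigma(r)/r$ is non-decreasing. For $\lambda>0$, the function
\[
\Delta(r):=\int_0^r\left\{\frac{f(s)}{M_m^f}-\frac{\lambda^mg(\lambda s)}{M_m^g}\right\}s^{m-1}ds
\]
has the sign of $\sigma(r)-\lambda r$ and tends to $0$ at both $0$ and $\infty$.
If $\Delta(r_1)>0>\Delta(r_2)$ for some $r_1<r_2$, then $\Delta'$ takes a positive, a negative and a positive value in this order, contrary to~(a).
As $\lambda$ is arbitrary, $\sigma(r)/r$ is non-decreasing, that is, $\sigma'(r)\ge\sigma(r)/r$.

At $|x|=r$, the differential of $\Sigma$ has the singular value $\sigma'(r)$ in the radial direction and $\sigma(r)/r$ in the orthogonal directions.
Its Jacobian on any $m$-plane is therefore at most
\[
\sigma'(r)\left\{\frac{\sigma(r)}r\right\}^{m-1}=\frac{M_m^g}{M_m^f}\cdot\frac{f(r)}{g(\sigma(r))},
\]
which gives $\cA_g(\Sigma_\sharp Z)/M_m^g\le\cA_f(Z)/M_m^f$ for all $Z\in\cZ$.
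The function in (b) is the norm of $d\Sigma$ in the spherical metric. It is also bounded near $0$, because $\sigma(r)/r$ has a positive finite limit at $0$ by~\eqref{sigma}, and then so does $\sigma'$ by the last display.
Hence $\Sigma$ is Lipschitz on $\Sp$ and Lemma~\ref{push} applies.
\qedd
\end{proof}

To check (b), we shall use the following consequence of~\eqref{sigma}:
\begin{equation}\label{hazard}
\sigma'(r)=\frac{H_f(r)}{H_g(\sigma(r))},\qquad H_f(r):=\frac{f(r)r^{m-1}}{\int_r^\infty f(s)s^{m-1}ds}.
\end{equation}

\begin{proposition}\label{red}
$(1)$ We have $W[f_t]=M_m^{f_t}$ for $t\ge m$.\\
$(2)$ If $W[\ell]\ge M_m^\ell$, then $W[f]\ge M_m^f$ for every log-concave $f$ with $0<M_m^f<\infty$.
\end{proposition}
\begin{proof}
(1) We apply Lemma~\ref{comp} to $f=f_t$ and $g=h$.
The derivative of $\ln\{f_t(r)/h(\lambda r)\}$ with respect to $s=r^2$ has the sign of $2m\sqrt{1+s}-t(\lambda^{-2}+s)$, which is decreasing in $s$ if $t\ge m$. This proves~(a).
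Since $H_{f_t}(r)\to t$ and $rH_h(r)\to m$ as $r\to\infty$, \eqref{hazard} gives $\sigma'/\sigma\to t/m$. Thus $\sigma$ grows exponentially and (b) holds.
Proposition~\ref{alm}(2) now gives $W[f_t]\ge M_m^{f_t}$, and the parallel planes give the converse.

(2) Suppose first that $f=e^{-V}$, where $V$ is convex and continuous on $[0,\infty)$ and is affine with slope $L>0$ for large $r$. Take $g=\ell$.
The function $f(r)e^{\lambda r}$ is log-concave, so (a) holds. By~\eqref{hazard} we have $\sigma'\to L$, so (b) holds. Hence $W[f]\ge M_m^f$.

For general $f$, the function $V:=-\ln f$ is convex and locally Lipschitz in the interior of the interval $\{f>0\}$.
Given $\varepsilon>0$, choose compact intervals $I_1,I_2$ in this interior such that $I_2$ is a neighborhood of $I_1$ and $M_m^{f\mathbf{1}_{I_1}}\ge M_m^f-\varepsilon$.
Put
\[
\tilde f(r):=\exp\bigl(-V(r^*)-L|r-r^*|\bigr),
\]
where $r^*$ is the point of $I_1$ nearest to $r$.
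If $L$ exceeds the Lipschitz constant of $V$ on $I_2$, then $\tilde f$ is of the type just treated, $\tilde f=f$ on $I_1$ and $\tilde f\le f$ on $I_2$.
If $L$ is large enough, we also have $\tilde f\le\varepsilon h$ outside $I_2$. For every sweepout $\Phi$ we obtain
\[
\sup_y\cA_f(\Phi(y))+\varepsilon\sup_y\cA_h(\Phi(y))\ge W[\tilde f]\ge M_m^{\tilde f}\ge M_m^f-\varepsilon,
\]
and we let $\varepsilon\downarrow0$ with $\Phi$ fixed.
\qedd
\end{proof}

\section{Stationary varifolds of low index}
In this section we fix $t>0$ and write
\[
U(x):=\sqrt{1+|x|^2},\qquad V(x):=tU(x).
\]
We identify a linear subspace of $\R^n$ with the orthogonal projection onto it.
Let $G$ be the Grassmannian of $m$-dimensional subspaces, and put $N:=T^\perp$ for $T\in G$.
We include the weight in the varifold: an $m$-rectifiable set $Z$ defines the measure $\nu_Z$ on $\R^n\times G$ by
\[
\int\zeta\,d\nu_Z:=\int_{Z\cap\R^n}\zeta(x,T_xZ)e^{-V(x)}d\cH^m(x).
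\]
Its total mass $|\nu_Z|$ is $\cA_{f_t}(Z)$.
For a diffeomorphism $\phi$ of $\R^n$, let $J_T\phi$ be its Jacobian on $T$ and set
\[
j_\phi(x,T):=J_T\phi(x)\,e^{V(x)-V(\phi(x))}.
\]
The area formula reads
\begin{equation}\label{area}
\int\zeta\,d\nu_{\phi(Z)}=\int\zeta\bigl(\phi(x),d\phi_x(T)\bigr)j_\phi(x,T)\,d\nu_Z.
\end{equation}

For a vector field $X$ with Jacobi matrix $\nabla X$, put $\D X:=\tr(T\nabla X)-\ip{\nabla V}{X}$.
Let $\nu$ be any finite Borel measure on $\R^n\times G$ and $X\in C_c^\infty(\R^n;\R^n)$.
By the standard expansion of the Jacobian (\cite[\S9]{Sim}), the first and second derivatives of $s\mapsto\int j_{\mathrm{id}+sX}\,d\nu$ at $s=0$ are $\int\D X\,d\nu$ and $Q(X,X)$, where
\begin{align*}
Q(X,Y):=\int\Bigl\{&\D X\cdot\D Y+\ip{N(\nabla X)T}{N(\nabla Y)T}\\
&-\tr\bigl(T(\nabla X)T(\nabla Y)T\bigr)-\ip{(\nabla^2V)X}{Y}\Bigr\}d\nu .
\end{align*}
We say that $\nu$ is {\it stationary} if $\int\D X\,d\nu=0$ for all such $X$.
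Its {\it index} is the supremum of the dimensions of the subspaces of $C_c^\infty(\R^n;\R^n)$ on which $Q$ is negative definite.

\begin{proposition}\label{rigid}
Let $\nu$ be a finite stationary measure on $\R^n\times G$ of index at most $k$.
Then $\nu=\theta\nu_E$ for some $E\in G$ and $\theta\ge0$.
\end{proposition}

This is an analogue of Simons' characterization of great spheres by their index~\cite{Si}.
We test $Q$ on translations and dilations, as Colding--Minicozzi~\cite{CM} did for the Gaussian weight.
For our weight the integrand of $Q$ along a translation has no fixed sign, and we recover a sign by taking a trace over $m+1$ directions.

\begin{proof}
We may assume $\nu\ne0$.
Let $\chi_R(x):=\chi(x/R)$, where $\chi\in C_c^\infty(\R^n;[0,1])$ equals $1$ on the unit ball. Then $|x||\nabla\chi_R|\le C$ with $C$ independent of $R$.
We repeatedly use the product rule
\begin{equation}\label{prod}
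\D(uX)=u\,\D X+\ip{\nabla u}{TX}.
\end{equation}

\begin{claim}\label{moment}
We have $\int U^i\,d\nu<\infty$ for every integer $i\ge0$.
\end{claim}
\begin{proof}
Since $\nabla U=x/U$ and $|x|^2=U^2-1$, we have
\begin{align*}
\D(\chi_RU^ix)&=\chi_R\bigl(mU^i+iU^{i-2}|Tx|^2-tU^{i-1}|x|^2\bigr)+U^i\ip{\nabla\chi_R}{Tx}\\
&\le(m+i+t+C)U^i-t\chi_RU^{i+1}.
\end{align*}
Integrating and letting $R\to\infty$ gives $t\int U^{i+1}d\nu\le(m+i+t+C)\int U^id\nu$. The claim follows by induction.
\qedc
\end{proof}

By dominated convergence, $\int\D X\,d\nu=0$ and $Q(\chi_RX,\chi_RY)\to Q(X,Y)$ hold for all smooth fields $X,Y$ which have polynomial growth together with their first derivatives.
Put $z:=x/U$ and $B:=I-z\otimes z$. Then $|z|<1$, $0\le B\le I$ and
\[
\nabla V=\frac tUx,\qquad\nabla^2V=\frac tUB,\qquad Bx=\frac{x}{U^2}.
\]

\begin{claim}\label{form}
For $(a,b)\in\R^n\times\R$ we have $Q(a+bx,a+bx)=-\int(t/U)\,q(a,b)\,d\nu$, where
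\[
q(a,b):=|N(Ba+bx)|^2+\ip az\ip a{BNz}+b^2|Nz|^2 .
\]
\end{claim}
\begin{proof}
The functions $\D a=-\ip{\nabla V}a$ and $\D x=m-\ip{\nabla V}x$ do not depend on $T$. Their gradients are $-(\nabla^2V)a$ and $-(\nabla^2V)x-\nabla V$.
For $X,Y\in\{a,x\}$, stationarity applied to the field $(\D X)Y$ gives, by~\eqref{prod},
\[
\int\D X\cdot\D Y\,d\nu=-\int\ip{\nabla(\D X)}{TY}\,d\nu .
\]
The two middle terms in the definition of $Q$ vanish unless $X=Y=x$. In that case they contribute $-m|\nu|$, which equals $-\int\ip{\nabla V}xd\nu$ because $\int\D x\,d\nu=0$. Therefore
\begin{gather*}
Q(a,a)=-\int\ip{(\nabla^2V)a}{Na}\,d\nu,\qquad Q(a,x)=-\int\ip{(\nabla^2V)a}{Nx}\,d\nu,\\
Q(x,x)=-\int\ip{(\nabla^2V)x+\nabla V}{Nx}\,d\nu .
\end{gather*}
This is the asserted formula with
\[
q(a,b)=\ip{Ba}{Na}+2b\ip{Ba}{Nx}+b^2(1+U^{-2})|Nx|^2 .
\]
Substituting $Na=NBa+\ip azNz$ and completing the square gives the stated form.
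\qedc
\end{proof}

\begin{claim}\label{trace}
For any orthonormal $a_0,\dots,a_m\in\R^n$ and any $b_0,\dots,b_m\in\R$, we have
\[
\sum_{i=0}^mq(a_i,b_i)\ge U^{-2}|Nz|^2
\]
at every point $(x,T)$.
\end{claim}
\begin{proof}
Let $A$ be the span of the $a_i$, and let $L$ be an $(m+1)$-dimensional subspace containing $T$ and $x$.
Since $A$ and $L$ have the same dimension,
\[
d:=\tr(AL^\perp)=m+1-\tr(AL)=\tr(A^\perp L).
\]
As $L^\perp$ is a subspace of $N$ and $L^\perp(Ba+bx)=L^\perp a$, we have
\begin{equation}\label{gain}
\sum_i|N(Ba_i+b_ix)|^2\ge\sum_i|L^\perp a_i|^2=d .
\end{equation}
On the other hand, $d=\tr(A^\perp L)$ implies $|A^\perp\xi|^2\le d|\xi|^2$ for all $\xi\in L$.
The vectors $z$ and $w:=BNz=Nz-|Nz|^2z$ belong to $L$, have norm at most $1$, and satisfy $\ip zw=U^{-2}|Nz|^2$. Hence
\begin{equation}\label{loss}
\sum_i\ip{a_i}z\ip{a_i}w=\ip zw-\ip{A^\perp z}{A^\perp w}\ge U^{-2}|Nz|^2-d .
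\end{equation}
We add \eqref{gain} and \eqref{loss}.
\qedc
\end{proof}

Consider the quadratic form $(a,b)\mapsto Q(a+bx,a+bx)$ on $\R^{n+1}$.
If it were negative definite on a subspace of dimension $k+1$, then the same would be true for the fields $\chi_R\cdot(a+bx)$ with $R$ large, contrary to the bound on the index.
It is therefore nonnegative on a subspace $\mathcal E$ of dimension $n+1-k=m+1$. By Claim~\ref{form},
\begin{equation}\label{nonpos}
\int U^{-1}q(a,b)\,d\nu\le0\qquad\text{for all }(a,b)\in\mathcal E .
\end{equation}
This forces $Nx=0$ almost everywhere.
Indeed, if $(0,1)\in\mathcal E$, we use $q(0,1)\ge|Nx|^2$.
Otherwise $\mathcal E$ projects injectively to $\R^n$, so it has a basis $(a_i,b_i)_{i=0}^m$ with orthonormal $a_i$, and we use Claim~\ref{trace}.

Now $q(a,b)=|Na|^2$ almost everywhere.
The projection $E$ of $\mathcal E$ to $\R^n$ has dimension at least $m$, and \eqref{nonpos} shows that $E\subset T$ almost everywhere.
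Thus $E\in G$, and $\nu$ is concentrated on $\{(x,E)\mid x\in E\}$. We regard it as a measure on $E$.
For $Y\in C_c^\infty(\R^n;E)$, \eqref{prod} gives $\D(e^VY)=e^V\operatorname{div}_EY$ there.
By stationarity the measure $e^V\nu$ has zero distributional gradient on $E$, so it is a multiple of the Lebesgue measure.
\qedd
\end{proof}

\section{Waist of log-concave densities}
We abbreviate $W(t):=W[f_t]$ and $M(t):=M_m^{f_t}$.
The function $W$ is non-increasing and bounded above by $M$. By Proposition~\ref{red}(1) it is therefore positive on $(0,\infty)$.

Fix $t>0$ and keep the notation of Section~3.
Let $\Omega$ be the one-point compactification of $\R^n\times G$, and let $\cM$ be the space of finite nonnegative measures on $\Omega$ with the weak topology.
This space is metrizable, and its subsets of bounded mass are relatively compact.
For a sweepout $\Phi$, the map $y\mapsto\nu_{\Phi(y)}\in\cM$ is continuous because $f_t/h$ vanishes at infinity.
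We call $\nu\in\cM$ {\it planar} if $\nu=\theta\nu_E+\theta'\delta_\infty$ for some $E\in G$ and $\theta,\theta'\ge0$.

A sequence $\{\Phi_i\}$ of sweepouts is {\it minimizing} if $\max_y|\nu_{\Phi_i(y)}|\to W(t)$.
Its {\it critical set} $\mathcal C(\{\Phi_i\})$ consists of those $\nu\in\cM$ with $|\nu|=W(t)$ which are subsequential limits of $\nu_{\Phi_i(y_i)}$ for some choice of $y_i\in[0,1]^k$.
The following lemma adapts the pull-tight procedure of Pitts~\cite{Pi} and the deformation of Marques--Neves~\cite{MN} away from critical points of high index. For index bounds in arbitrary codimension on closed manifolds, see Gaudet--Talipov~\cite{GT}.

\begin{lemma}\label{deform}
Every non-planar $\nu_0\in\cM$ has an open neighborhood $O$ with the following property.
For any minimizing sequence $\{\Phi_i\}$ there is a minimizing sequence $\{\Phi_i'\}$ such that
$\mathcal C(\{\Phi_i'\})\subset\mathcal C(\{\Phi_i\})\setminus O$.
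\end{lemma}
\begin{proof}
Apply Proposition~\ref{rigid} to the restriction of $\nu_0$ to $\R^n\times G$. It provides fields $X_1,\dots,X_d\in C_c^\infty(\R^n;\R^n)$ such that either
\begin{enumerate}[(i)]
\item $d=1$ and $\int\D X_1\,d\nu_0<0$, or
\item $d=k+1$ and the matrix $(Q(X_\alpha,X_\beta))$ associated with $\nu_0$ is negative definite.
\end{enumerate}
For small $v\in\R^d$, the map $\phi_v:=\mathrm{id}+\sum_\alpha v_\alpha X_\alpha$ is a diffeomorphism.
We extend $j_{\phi_v}$ by the value $1$ at $\infty$ and set $\Psi(\nu,v):=\int j_{\phi_v}d\nu$.
Then $\Psi(\nu,0)=|\nu|$, and $\Psi$ and its derivatives in $v$ are jointly continuous in $(\nu,v)$.
Hence there are $c>0$, $r_0\in(0,1)$ and a neighborhood $O'$ of $\nu_0$ such that, for $\nu\in O'$ and $|v|\le r_0$,
\[
\partial_v\Psi(\nu,v)\le-c\quad\text{in case (i)},\qquad \nabla_v^2\Psi(\nu,v)\le-2cI\quad\text{in case (ii)}.
\]
Choose a continuous function $\beta:\cM\to[0,1]$ which vanishes outside $O'$ and equals $1$ on an open neighborhood $O$ of $\nu_0$.

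Let $\{\Phi_i\}$ be minimizing. In case (i), put $u_i(y):=1$.
In case (ii), the map $g_i(y):=\nabla_v\Psi(\nu_{\Phi_i(y)},0)$ from $[0,1]^k$ to $\R^{k+1}$ is continuous.
The image of a smooth map between these spaces has measure zero, so there is a continuous nowhere vanishing map $\tilde g_i$ with $|\tilde g_i-g_i|\le1/i$.
Put $u_i:=-\tilde g_i/|\tilde g_i|$, so that $\ip{g_i}{u_i}\le1/i$. In both cases, define
\[
v_i(y):=r_0\,\beta(\nu_{\Phi_i(y)})\,u_i(y),\qquad\Phi_i'(y):=(\phi_{v_i(y)})_\sharp\Phi_i(y).
\]
The family $\Phi_i'$ is continuous in both topologies, and replacing $v_i$ by $sv_i$ with $s\in[0,1]$ gives a homotopy to $\Phi_i$ relative to the boundary. Thus it is a sweepout.
By \eqref{area} and Taylor's formula,
\begin{equation}\label{drop}
|\nu_{\Phi_i'(y)}|=\Psi(\nu_{\Phi_i(y)},v_i(y))\le|\nu_{\Phi_i(y)}|+\frac1i-c|v_i(y)|^2 .
\end{equation}
In particular $\{\Phi_i'\}$ is minimizing.

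Suppose that $\nu_{\Phi_i'(y_i)}\to\nu$ along a subsequence, with $|\nu|=W(t)$.
Then \eqref{drop} gives $v_i(y_i)\to0$, and \eqref{area} shows that $\nu_{\Phi_i(y_i)}\to\nu$ as well.
Hence $\nu\in\mathcal C(\{\Phi_i\})$. Moreover $\beta(\nu)=\lim|v_i(y_i)|/r_0=0$, so $\nu\notin O$.
\qedd
\end{proof}

We now differentiate the min-max value with respect to the parameter, in the spirit of Struwe~\cite{St} and Marques--Neves--Song~\cite{MNS}.

\begin{proposition}\label{allt}
We have $W(t)=M(t)$ for every $t>0$.
\end{proposition}
\begin{proof}
The proposition rests on the following differential inequality.

\begin{claim}\label{dini}
For every $t>0$,
\[
\varlimsup_{\tau\downarrow0}\frac{\ln W(t+\tau)-\ln W(t)}\tau\le\frac{M'(t)}{M(t)} .
\]
\end{claim}
\begin{proof}
For any $E\in G$ we have $-M'(t)/M(t)=\int U\,d\nu_E/|\nu_E|$. Fix a positive number $\kappa$ smaller than this value.
Choose $R>\kappa$ so large that $U_R:=\min\{U,R\}$ satisfies $\int U_R\,d\nu_E>\kappa|\nu_E|$.
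We regard $U_R$ as a continuous function on $\Omega$ with $U_R(\infty)=R$. Then the compact set
\[
\mathcal K:=\Bigl\{\nu\in\cM\Bigm||\nu|=W(t),\ \int U_R\,d\nu\le\kappa W(t)\Bigr\}
\]
contains no planar measure.
Cover $\mathcal K$ by finitely many of the neighborhoods given by Lemma~\ref{deform}, and apply the lemma to them one after another.
We obtain a minimizing sequence $\{\Phi_i\}$ whose critical set does not meet $\mathcal K$.

There is then $\eta>0$ such that, for all large $i$ and all $y$,
\[
|\nu_{\Phi_i(y)}|\le W(t)-\eta\qquad\text{or}\qquad\int U_R\,d\nu_{\Phi_i(y)}\ge\kappa W(t).
\]
Indeed, otherwise compactness would produce an element of $\mathcal C(\{\Phi_i\})\cap\mathcal K$.
For $\tau>0$ we have $\cA_{f_{t+\tau}}(Z)=\int e^{-\tau U}d\nu_Z$ and $e^{-\tau U}\le e^{-\tau U_R}\le1-\tau e^{-\tau R}U_R$.
Using $\Phi_i$ as a competitor for $W(t+\tau)$ and letting $i\to\infty$, we get
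\[
W(t+\tau)\le\max\bigl\{W(t)-\eta,\ (1-\kappa\tau e^{-\tau R})W(t)\bigr\}.
\]
Thus the upper limit in the claim is at most $-\kappa$, and we let $\kappa\uparrow-M'(t)/M(t)$.
\qedc
\end{proof}

Since $\ln W$ is non-increasing, it is differentiable almost everywhere, and for $0<t<m$
\[
\ln W(m)-\ln W(t)\le\int_t^m(\ln W)'(s)\,ds\le\ln M(m)-\ln M(t).
\]
By Proposition~\ref{red}(1) we have $W=M$ on $[m,\infty)$. Hence $W(t)\ge M(t)$, and equality follows.
\qedd
\end{proof}

It remains to pass from sweepouts to maps. We denote by $B_R$ the open ball of radius $R$ about the origin.

\begin{lemma}\label{maps}
Let $F:\R^n\to\R^k$ be a smooth map satisfying {\rm(R)} and let $R>0$.
Then there is a sweepout $\Phi$, parametrized by a cube in $\R^k$, such that $\Phi(y)\cap B_R=F^{-1}(y)\cap B_R$ up to an $\cH^m$-null set for every $y$.
\end{lemma}
\begin{proof}
Let $Z_y$ be the set of regular points of $F$ in $F^{-1}(y)$. By (R), the rest of the fiber is $\cH^m$-null.
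Take a smooth radial map $\pi:\R^n\to\Sp$ which is the identity on $B_R$, maps $B_{R+1}$ diffeomorphically onto $\R^n$, and equals $\infty$ elsewhere.
Set $\Phi(y):=\pi_\sharp(Z_y\cap B_{R+1})$, for $y$ in a cube whose interior contains $F(\overline{B_{R+1}})$.

Near a regular point there is a coordinate box in which $F$ is a linear projection. In such a box the fibers vary continuously as flat chains and as varifolds.
The compact set $\overline{B_{R+1}}\cap\{JF\ge\varepsilon\}$ is covered by finitely many boxes, and by (R) the remaining parts of the fibers have uniformly small volume.
Hence $\Phi$ has bounded mass and is continuous in both topologies.
If $y$ is a regular value, then $Z_y$ is a properly embedded submanifold, so $\Phi(y)$ is a cycle mod~$2$.
By Sard's theorem and continuity, $\Phi(y)$ is a cycle for all $y$. Clearly $\Phi$ vanishes on the boundary of the cube.

The ball $B_R$ contains a regular point. Otherwise the constant rank theorem would give a fiber containing a submanifold of critical points of dimension greater than $m$, contrary to (R).
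Take a box $(-1,1)^n$ as above, relatively compact in $B_R$.
Let $\pi':\Sp\to\Sp$ act on this box by applying $s\mapsto s/(1-|s|)$ to each coordinate, and send its complement to $\infty$.
This map is Lipschitz for the spherical metric, and $\pi'_\sharp\Phi$ is the family of parallel planes, parametrized by a smaller cube and extended by $0$.
By Proposition~\ref{alm}(1), $\pi'_\sharp\Phi$ is not null-homotopic, and therefore neither is $\Phi$.
\qedd
\end{proof}

\begin{proof}(Theorem~\ref{main})
Dilations preserve sweepouts by Lemma~\ref{push}, and $\ell(tr)\ge f_t(r)$. Proposition~\ref{allt} therefore yields
\[
W[\ell]=t^mW[\ell(t\,\cdot)]\ge t^mM(t)=\int_{\R^m}\exp\bigl(-\sqrt{t^2+|x|^2}\bigr)dx .
\]
The right-hand side tends to $M_m^\ell$ as $t\downarrow0$.
By Proposition~\ref{red}(2), we have $W[f]\ge M_m^f$ for every log-concave $f$ with $0<M_m^f<\infty$. If $f$ is non-increasing, the parallel planes give equality.

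Let $F$ satisfy (R). For large $R$, apply this inequality to the log-concave function $f\mathbf 1_{(0,R)}$ and the sweepout of Lemma~\ref{maps}.
It shows that the left-hand side of~\eqref{fiber} is at least $M_m^{f\mathbf 1_{(0,R)}}$, and we let $R\to\infty$.
\qedd
\end{proof}

\section{Conditions and Examples}
We begin with criteria for the condition on the map.

\begin{proposition}\label{crit}
Condition {\rm(R)} holds in each of the following cases.
\begin{enumerate}[{\rm(i)}]
\item $F$ is a smooth submersion.
\item $F$ is real analytic and $\cH^m(F^{-1}(y)\cap\{JF=0\})=0$ for every $y$.
\item $k=1$ and $F$ is a Morse function.
\end{enumerate}
\end{proposition}
\begin{proof}
Case (i) is obvious. Since (R) is local and invariant under smooth changes of coordinates, (iii) follows from (ii) and the Morse lemma.

For (ii), let $K$ be a closed ball, $\varepsilon_i\to0$ and $y_i\to y$. It suffices to show that $\cH^m(S_i)\to0$ for $S_i:=F^{-1}(y_i)\cap K\cap\{0<JF<\varepsilon_i\}$.
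Let $P$ run over the coordinate projections from $\R^n$ onto $\R^m$.
On any $m$-plane, the sum of their Jacobians is at least $1$ by the Cauchy--Binet formula.
A point of $S_i$ at which the Jacobian of $P$ on the tangent plane is nonzero is isolated in its fiber under $(F,P)|_K$.
The number of connected components of these fibers is bounded by a constant $C$ (\cite[Theorem~3.14]{BM}). The area formula then gives
\[
\cH^m(S_i)\le C\sum_P\cH^m(P(S_i)).
\]
The sets $S_i$ eventually lie in any given neighborhood of the compact set $F^{-1}(y)\cap K\cap\{JF=0\}$, whose projections are null. Hence the right-hand side tends to $0$.
\qedd
\end{proof}

Next we show that the condition on the density cannot be relaxed in the direction of log-convexity.

\begin{proof}(Theorem~\ref{sharp})
Since $V$ is concave and $M_m^f<\infty$, we have $V'>0$ and $r^mf(r)\to0$ as $r\to\infty$.
Integration by parts shows that $\int_0^\infty r^iV'f\,dr<\infty$ for $i=0,\dots,m$.
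Hence the non-increasing function $\omega(r):=V'(r)f(r)/r$ satisfies $\int_{\R^m}(1+r^2)\omega(r)\,du<\infty$, where $r=|u|$ and we use $m\ge2$.
For a function $\psi$ on $\R^m$, put
\[
Q_0(\psi):=\int_{\R^m}\bigl\{|\nabla\psi|^2f(r)-\psi^2\omega(r)\bigr\}du .
\]

\begin{claim}
There is a smooth function $\psi$ on $\R^m$, constant outside a compact set, such that $\int\psi\,\omega\,du=0$ and $Q_0(\psi)<0$.
\end{claim}
\begin{proof}
Define $c>0$ by $\int_0^\infty(r-c)r^{m-2}V'f\,dr=0$.
Integrating the derivative of $(r-c)r^{m-1}f$ over $(0,\infty)$ gives
\[
\int_0^\infty r^{m-1}f\,dr=\int_0^\infty(r-c)\{rV'-(m-1)\}r^{m-2}f\,dr .
\]
Consequently $Q_0(r-c)$ is a positive multiple of
\begin{align*}
&\int_0^\infty(r-c)\{cV'-(m-1)\}r^{m-2}f\,dr\\
&\qquad=-(m-1)\int_0^\infty(r-c)\left\{\frac1{V'(r)}-\frac1{V'(c)}\right\}r^{m-2}V'f\,dr .
\end{align*}
This is negative, because $1/V'$ is continuous, non-decreasing and not constant.
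We approximate $r-c$ by smooth radial $1$-Lipschitz functions which are constant near $0$ and near $\infty$, and subtract their means with respect to $\omega\,du$. The claim follows by dominated convergence.
\qedc
\end{proof}

The weighted volume of the graph of $w:=s+\varepsilon\psi$ in $\R^{m+1}$ is
\[
\Gamma(s,\varepsilon):=\int_{\R^m}f\bigl(\sqrt{r^2+w^2}\bigr)\sqrt{1+\varepsilon^2|\nabla\psi|^2}\,du .
\]
We have
\[
f\bigl(\sqrt{r^2+w^2}\bigr)=f(r)-\frac{w^2}2\int_0^1\omega\bigl(\sqrt{r^2+\tau w^2}\bigr)d\tau,
\]
and the last integral is at most $\omega(r)$. By dominated convergence,
\[
\Gamma(s,\varepsilon)=M_m^f-\frac{s^2}2\int_{\R^m}\omega\,du+\frac{\varepsilon^2}2Q_0(\psi)+o(s^2+\varepsilon^2).
\]
Thus there are $\delta,c'>0$ such that $\Gamma(s,\varepsilon)\le M_m^f-c'\varepsilon^2$ for $|s|,|\varepsilon|\le\delta$.
For $|s|\ge\delta$ and $|\varepsilon|\sup|\psi|\le\delta/2$, we have
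\[
\Gamma(s,\varepsilon)\le\bigl(1+\varepsilon^2\sup|\nabla\psi|^2\bigr)^{1/2}\,\Gamma(\delta/2,0),
\]
and $\Gamma(\delta/2,0)<M_m^f$. Hence $\sup_s\Gamma(s,\varepsilon)<M_m^f$ for a small $\varepsilon>0$.

Since $f$ is decreasing, every fiber of the submersion
\[
F(x):=\bigl(x_{m+1}-\varepsilon\psi(x_1,\dots,x_m),x_{m+2},\dots,x_n\bigr)
\]
has weighted volume at most $\sup_s\Gamma(s,\varepsilon)$.
The fibers are the images of the parallel planes under a bi-Lipschitz shear of $\R^n$, so they form a sweepout by Lemma~\ref{push}.
\qedd
\end{proof}

Let us apply the theorems to the power laws and to the $q$-exponential functions $\exp_q(\tau):=[1+(1-q)\tau]_+^{1/(1-q)}$, with $\exp_1:=\exp$, which are the main examples of~\cite{Ta}.

\begin{corollary}
$(1)$ For $1\le m<n$, $p\ge1$ and $0<q\le1$, the function $f(r)=\exp_q(-r^p/p)$ satisfies $W[f]=M_m^f$.\\
$(2)$ For $2\le m<n$, we have $W[f]<M_m^f$ if $f(r)=\exp(-r^p/p)$ with $0<p<1$, or if $f(r)=\exp_q(-r)$ with $1<q<1+1/m$.
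\end{corollary}
\begin{proof}
The function $-\ln f$ is convex and non-decreasing in (1). It is concave and not affine in (2).
\qedd
\end{proof}

The sharp bound also passes to elliptically symmetric densities.

\begin{corollary}
Let $f$ and $F$ be as in Theorem~{\rm\ref{main}} and let $A$ be an invertible $n\times n$ matrix. Then
\[
\sup_y\int_{F^{-1}(y)}f(|Ax|)\,d\cH^m(x)\ge\min_{E\in G}\int_Ef(|Ax|)\,d\cH^m(x).
\]
\end{corollary}
\begin{proof}
Let $\Lambda$ be the largest Jacobian of $A$ on an $m$-plane. The right-hand side equals $M_m^f/\Lambda$.
By the area formula, the integral over $F^{-1}(y)$ is at least $\cA_f(A(F^{-1}(y)))/\Lambda$. We apply \eqref{fiber} to $F\circ A^{-1}$.
\qedd
\end{proof}

\begin{remark}\label{limit}
Let $f(r)=\exp(-r^p/p)$. By~\cite[Section~4]{Ta}, the radial map from the Gaussian measure to $\mu_n^f$ is Lipschitz if and only if $p\ge2$.
The comparison with the sphere in~\cite[Theorem~3.1]{AK2} has the same threshold. It requires $\sigma(r)/r$ to be non-decreasing, where $\sigma$ is given by \eqref{sigma} with $g=h$.
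For $p\ge2$ this follows from the proof of Lemma~\ref{comp}, since $\ln\{f(r)/h(\lambda r)\}$ is concave in $r^2$.
For $p<2$, expanding \eqref{sigma} at the origin gives
\[
\frac{\sigma(r)}r=\sigma'(0)\left\{1-\frac{r^p}{p(m+p)}+o(r^p)\right\},
\]
so the requirement fails. The range $1\le p<2$ is thus out of reach of that criterion.
\end{remark}

\begin{remark}\label{iso}
For the measure $\mu_2^\ell$, a half-plane through the origin has boundary measure $1/\pi$, and this is the waist by Theorem~\ref{main}.
The radius $r$ of the centered disk of measure $1/2$ solves $(1+r)e^{-r}=1/2$, so $r<1.7$. The boundary measure of this disk is
\[
re^{-r}=\frac r{2(1+r)}<0.315<\frac1\pi .
\]
Hence the isoperimetric profile of a radial log-concave measure at $1/2$ can be strictly smaller than its waist, while the two agree for the Gaussian measure.
\end{remark}

\end{document}
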